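# Double robustness with many partially observed confounders: a martingale weight and the uniqueness of the logit link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation of missing confounders relies on a model for their joint distribution, and the usual weighting methods rely on complete cases. With many confounders, neither may be available. We show that the link functions then decide whether doubly robust inference for the average causal effect is possible.

Suppose that there are $p=o(n^{1/2})$ jointly sub-Gaussian confounders, that the coefficient vectors have bounded Euclidean norm, and that each response indicator follows a correctly specified and identified logistic model given the earlier ones. Under further regularity conditions, a martingale over the confounders yields a root-$n$ normal estimator and a valid wild bootstrap if either a logistic propensity score model or a linear outcome model holds. No complete case is needed.

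We then find the best polynomial minimax rate for every continuous link. Here the outcome and the indices are bounded, the coefficients are known, and $p\ge C\log n$ confounders are missing independently and completely at random at a known rate. Under a propensity score model with link $F$, the exponent is $1/\max(2,d)$ if $\operatorname{logit}F$ is a polynomial of degree $d$, and zero otherwise. Hence the logit is the only increasing link that gives the root-$n$ rate on every bounded index range. A probit propensity score model alone, or a logistic outcome model alone, supports no polynomial rate, by imputation or by any other method.

*Key words and phrases:* Causality; Entire function; Martingale representation; Minimax rate; Multiple imputation; Nonmonotone missingness; Wild bootstrap.

## 1. Introduction

Confounders in observational studies are often only partly recorded, and multiple imputation (MI; Rubin, 1987) is the usual remedy. Guan and Yang (2019) studied MI inference for the average causal effect (ACE) with regression, weighting, augmented weighting and matching estimators. Their Corollary 1 requires the outcome distribution, the propensity score and the confounder distribution all to be correctly specified. Their Remark 1 notes that such a joint model is hard to build for many variables. With full data, augmented inverse probability weighting (AIPW) needs only one of two regression models (Robins, Rotnitzky and Zhao, 1994). We ask whether this double robustness can be recovered when many confounders are incomplete.

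Existing robust methods do not reach this setting. Most of them weight the complete cases (Williamson, Forbes and Wolfe, 2012; Sun and Tchetgen Tchetgen, 2018; Levis et al., 2025). If each of $p$ confounders is independently missing with a fixed probability, a sample of size $n$ has no complete case once $p$ exceeds a multiple of $\log n$. Methods based on matrix completion need an approximately low-rank confounder matrix (Kallus, Mao and Udell, 2018; Agarwal and Singh, 2021).

Our first result, Theorem 1, recovers double robustness for a logistic propensity score model paired with a linear outcome model. It gives root-$n$ inference with $p=o(n^{1/2})$ sub-Gaussian confounders, no complete cases and no parametric model for the confounders. In exchange, it needs a correct sequential model for the response indicators, whose parameters are estimated. The indicators may depend on one another and on the outcome. Given a suitable instrument, an indicator may also depend on the value that it hides.

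Our main results, Theorems 2 and 3, show that the choice of links is not a matter of convenience. They concern bounded outcomes and indices, known coefficients, and at least a multiple of $\log n$ confounders missing independently and completely at random. Theorem 2 gives the best polynomial rate for every continuous link under the propensity score model, the outcome model and their union. Logistic propensity scores and probit outcome regressions have exponent $1/2$. Probit propensity scores and logistic outcome regressions have exponent zero, and Theorem 3 gives their risks exactly on the logarithmic scale. No nonconstant link can serve in both models at a polynomial rate. The lower bounds cover every estimator, so no imputation model can avoid them.

Several ingredients come from earlier work.

- Goel, Kane and Klivans (2019) corrected an exponential loss for independently missing entries factor by factor, and applied a stochastic gradient method. Ray Choudhury et al. (2026) used this factorization with projected stochastic approximation for logistic regression without a covariate model. These are the closest precedents for Section 4. We add dependent and nonignorable response, and inference for a causal effect under misspecification of either working model.
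- The calibrated score follows Vermeulen and Vansteelandt (2015) and Tan (2020). Orthogonalization with sample splitting follows Chernozhukov et al. (2018).
- Stefanski (1989) linked unbiased estimation under normal measurement error to entire functions. McCaffrey, Lockwood and Setodji (2013) derived unbiased propensity weights for error-prone covariates. Those results concern exact unbiasedness, whereas we bound the risk of all estimators.
- The bounds use moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020). For erased coordinates, see Polyanskiy, Suresh and Wu (2017) and the preprint *Learning with Erasures*.

The uniqueness of the logit is analogous to the result of Chamberlain (2010) for binary panel data.

Section 2 gives the background and Section 3 the response mechanism. Section 4 presents the martingale weight, the estimator and the wild bootstrap. Section 5 treats general links, and Section 6 concludes. All proofs are in the supplementary material at the end.

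## 2. Background

### 2.1 General setup

The full data are $n$ independent copies of $L=(X,A,Y)$, with confounders $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. Write
$$I_a=1(A=a),\qquad e(X)=\mathbb P(A=1\mid X),\qquad \mu_a(X)=\mathbb E(Y\mid A=a,X).$$
The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

**Assumption 1 (Ignorability).** $Y=Y(A)$, $Y(a)\perp\!\!\!\perp A\mid X$ for $a=0,1$, and $0<e(X)<1$.

Thus $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm. The constants $K\ge3$ and $\eta>0$ are fixed. Generic positive constants $c$ and $C$ never depend on $n$, $p$ or the number of missing variables. We call $X$ sub-Gaussian if
$$\mathbb E\exp(u^{\rm T}X)\le K\exp(K\|u\|^2)\quad\text{for all }u\in\mathbb R^p.\tag{2.1}$$

### 2.2 Full sample doubly robust estimation

Take $\operatorname{expit}(\alpha^{\rm T}X)$ as the working probability of arm $a$, and $\beta^{\rm T}X$ as the working regression. The AIPW score is
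$$\psi_a^{\rm F}(\alpha,\beta)=I_a\{Y+e^{-\alpha^{\rm T}X}(Y-\beta^{\rm T}X)\}+(1-I_a)\beta^{\rm T}X .$$
Let $(\alpha_a^*,\beta_a^*)$ solve the calibration equations
$$\mathbb E\{(1-I_a-I_ae^{-\alpha^{\rm T}X})X\}=0,\qquad \mathbb E\{I_ae^{-\alpha^{\rm T}X}(Y-\beta^{\rm T}X)X\}=0.\tag{2.2}$$
They state that the gradient of $\mathbb E\psi_a^{\rm F}$ vanishes. Under Assumption 4 below, the solution is unique.

If $e(X)=\operatorname{expit}(\alpha^{\rm T}X)$, then $\alpha_1^*=\alpha=-\alpha_0^*$. If $\mu_a(X)=\beta_a^{\rm T}X$, then $\beta_a^*=\beta_a$. In either case, conditioning on $X$ gives
$$\mathbb E\psi_a^{\rm F}(\alpha_a^*,\beta_a^*)=\mathbb E\mu_a(X).\tag{2.3}$$

## 3. Many Partially Observed Confounders

### 3.1 Sequential response

Divide $X$ into blocks $X_{[0]},X_{[1]},\ldots,X_{[J]}$ of arbitrary sizes, with $J\le p$. Block $0$ is always observed and may contain an intercept. Block $j\ge1$ is observed when $R_j=1$. Let
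$$Z_j=(A,Y,X_{[0]},R_1,R_1X_{[1]},\ldots,R_{j-1},R_{j-1}X_{[j-1]})$$
be the record observed before block $j$. The observed data of a unit are $O=Z_{J+1}$.

**Assumption 2 (Response model).** For $j=1,\ldots,J$,
$$\mathbb P(R_j=1\mid L,R_1,\ldots,R_{j-1})=\operatorname{expit}(\gamma_j^{*\rm T}V_j).$$
Here $V_j\in\mathbb R^q$ is a known function of $(Z_j,X_{[j]})$, $q$ is fixed, $\|V_j\|\le K$ and $\|\gamma_j^*\|\le K$.

Related sequential factorizations appear in Robins and Gill (1997) and Zhou, Little and Kalbfleisch (2010). Define $w_0=1$ and
$$w_j(\gamma_j)=R_j\{1+\exp(-\gamma_j^{\rm T}V_j)\},$$
which can be computed from $O$.

**Assumption 3 (Identification of the response model).** There are known functions $U_j\in\mathbb R^q$ of $Z_j$, with $\|U_j\|\le K$, such that $g_j(\gamma_j)=U_j\{w_j(\gamma_j)-1\}$ satisfies
$$\|\mathbb Eg_j(\gamma_j)\|\ge\eta\|\gamma_j-\gamma_j^*\|\quad\text{whenever }\|\gamma_j\|\le K+1 .$$

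**Example 1 (Missingness at random).** Let $V_j$ depend on $Z_j$ only, for instance through $A$, a bounded function of $Y$, and the fraction of earlier blocks that are missing. Take $U_j=V_j$. Assumption 3 holds for some $\eta$ if the matrices $\mathbb E(V_jV_j^{\rm T})$ are uniformly positive definite.

**Example 2 (Missingness not at random).** If $V_j$ involves $X_{[j]}$, then $U_j$ must involve an observed variable that is excluded from $V_j$ and predicts $X_{[j]}$. This can be an earlier confounder, or the outcome as in Yang, Wang and Ding (2019). Assumption 3 requires such instruments to be uniformly strong.

### 3.2 Issue with complete cases

Under Assumption 2, the probability that the sample contains a complete case is at most $n\{\operatorname{expit}(K^2)\}^J$. This tends to zero if $J/\log n\to\infty$. The complete-case weight $\prod_jw_j$ has a second moment that grows exponentially in $J$. We need a weight to which a block contributes noise only in proportion to its effect on the treatment.

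## 4. A Martingale Representation of the Propensity Weight

### 4.1 The martingale weight

Partition $\alpha$ in the same way as $X$, let $\gamma=(\gamma_1,\ldots,\gamma_J)$, and define
$$W(\alpha,\gamma)=\prod_{j=0}^J\Big[1+w_j(\gamma_j)\big\{\exp(-\alpha_{[j]}^{\rm T}X_{[j]})-1\big\}\Big].\tag{4.1}$$
A missing block contributes the factor one. The weight can be negative. It is an entire function of $(\alpha,\gamma)$, and we also use it at complex arguments.

**Proposition 1.** Suppose that Assumption 2 holds, and let $\mathcal F_j=\sigma(L,R_1,\ldots,R_j)$.

(i) Conditionally on $L$, the products
$$\prod_{l=0}^j\exp(\alpha_{[l]}^{\rm T}X_{[l]})\Big[1+w_l(\gamma_l^*)\big\{\exp(-\alpha_{[l]}^{\rm T}X_{[l]})-1\big\}\Big],\qquad j=0,\ldots,J,$$
form an $(\mathcal F_j)$-martingale with mean one. Hence $\mathbb E\{W(\alpha,\gamma^*)\mid L\}=\exp(-\alpha^{\rm T}X)$.

(ii) If (2.1) holds, then for each $k\ge2$ there is a constant $C$, depending only on $k$ and $K$, such that
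$$\mathbb E|W(\alpha,\gamma)|^k\le C\exp(C\|\alpha\|^2)$$
for all complex $\alpha$ and all complex $\gamma$ with $\|\gamma-\gamma^*\|\le1$.

The martingale runs over the confounders of one unit, whereas that of Guan and Yang (2019) runs over units and imputations. The bound in (ii) involves neither $J$ nor $\sum_j|\alpha_j|$. It therefore allows many weak confounders.

### 4.2 Estimation and wild bootstrap

For $\theta=(\alpha,\beta,\gamma,\lambda)$, with $\lambda=(\lambda_1,\ldots,\lambda_J)\in\mathbb R^{qJ}$, define the observed data score
$$\psi_a(\theta)=I_a\{Y+YW(\alpha,\gamma)+\beta^{\rm T}\nabla_\alpha W(\alpha,\gamma)\}-(1-I_a)\beta^{\rm T}\nabla_\alpha W(0,\gamma)-\sum_{j=1}^J\lambda_j^{\rm T}g_j(\gamma_j).$$
Proposition 1(i) and its derivative in $\alpha$ give
$$\mathbb E\{\psi_a(\alpha,\beta,\gamma^*,\lambda)\mid L\}=\psi_a^{\rm F}(\alpha,\beta).\tag{4.2}$$
The term in $\lambda$ will remove the first-order effect of estimating $\gamma$.

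Split the sample into folds $\mathcal D_1,\ldots,\mathcal D_4$ of size $N=\lceil p^{1/2}n^{3/4}\rceil$ and a main fold $\mathcal D_5$ of size $n_5=n-4N$. Let $\Pi_b$ be projection onto the centered ball of radius $b$, and put $s_i=2/\{c_0(i+1)\}$. The constants $c_0$ and $K_1$ depend only on $K$ and $\eta$; see (S.2). Steps 2–4 are carried out for each arm $a$.

**Step 1.** For each $j$, let $\hat\gamma_j$ minimize $\|\sum_{\mathcal D_1}g_j(\gamma_j)\|$ over $\|\gamma_j\|\le K$.

**Step 2.** Start at $\alpha^{(0)}=0$ and pass once through $\mathcal D_2$, setting
$$\alpha^{(i)}=\Pi_K\{\alpha^{(i-1)}-s_i\nabla_\beta\psi_a(\alpha^{(i-1)},0,\hat\gamma,0;O_i)\}.$$
Let $\hat\alpha_a=\alpha^{(N)}$.

**Step 3.** Start at $\beta^{(0)}=0$ and pass once through $\mathcal D_3$, setting
$$\beta^{(i)}=\Pi_{K_1}\{\beta^{(i-1)}-s_i\nabla_\alpha\psi_a(\hat\alpha_a,\beta^{(i-1)},\hat\gamma,0;O_i)\}.$$
Let $\hat\beta_a=\beta^{(N)}$.

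**Step 4.** Let $\hat\lambda_a$ solve the linear system $\sum_{\mathcal D_4}\nabla_\gamma\psi_a(\hat\alpha_a,\hat\beta_a,\hat\gamma,\lambda)=0$, with $\hat\lambda_a=0$ if the system is singular. Put $\hat\theta_a=(\hat\alpha_a,\hat\beta_a,\hat\gamma,\hat\lambda_a)$.

**Step 5.** Let $\hat\zeta_i=\psi_1(\hat\theta_1;O_i)-\psi_0(\hat\theta_0;O_i)$, and compute
$$\hat\tau=\frac1{n_5}\sum_{i\in\mathcal D_5}\hat\zeta_i,\qquad T^*=\frac1{n_5}\sum_{i\in\mathcal D_5}u_i(\hat\zeta_i-\hat\tau).$$
The multipliers $u_i$ are independent draws from a fixed law with mean zero, variance one and a finite third absolute moment, independent of the data.

**Assumption 4 (Regularity).** Condition (2.1) holds, $\mathbb EY^4\le K$, and $\mathbb E\{\mathbb V(Y\mid A,X)\}\ge\eta$. For $a=0,1$, the eigenvalues of $\mathbb E(I_aXX^{\rm T})$ are at least $\eta$, and the first equation in (2.2) has a solution with $\|\alpha_a^*\|\le K$.

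The last condition is automatic under a logistic propensity score with coefficient norm at most $K$. Otherwise it asks that the two arms can be balanced by a bounded exponential tilt.

**Theorem 1.** Consider any sequence of laws that satisfies Assumptions 1–4 with fixed $K,\eta,q$ and with $p=o(n^{1/2})$. Suppose that either $e(X)=\operatorname{expit}(\alpha^{\rm T}X)$ for some $\alpha$, or $\mu_a(X)=\beta_a^{\rm T}X$ for some $\beta_0,\beta_1$. Then
$$n^{1/2}(\hat\tau-\tau)=n_5^{-1/2}\sum_{i\in\mathcal D_5}\xi_i+o_{\mathbb P}(1),$$
where the $\xi_i$ are independent and identically distributed, with mean zero and variance $\sigma_n^2\in[\eta,C]$. Moreover, $n^{1/2}(\hat\tau-\tau)/\sigma_n\to\mathcal N(0,1)$ in distribution, and
$$\sup_r\big|\mathbb P(n^{1/2}T^*\le r\mid O_1,\ldots,O_n)-\mathbb P\{n^{1/2}(\hat\tau-\tau)\le r\}\big|\overset{\mathbb P}{\to}0 .$$

The theorem includes the range $\log n\ll J\le p\ll n^{1/2}$, in which there are asymptotically no complete cases.

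## 5. Other Link Functions

### 5.1 The minimax problem

We now give the analyst every advantage, so that any failure is due to the link. Each of the $p=p_n$ confounders is observed with a known probability $\rho\in(0,1)$, independently of the others and of $L$. The coefficient vectors $\alpha,\beta_0,\beta_1$ of the working models are known.

Fix $\kappa>0$. Let $F:[-\kappa,\kappa]\to(0,1)$ and $G:[-\kappa,\kappa]\to[-K,K]$ be continuous, with $G$ nonconstant. Consider the laws that satisfy Assumption 1, (2.1), $|Y|\le K$, and
$$\max(|\alpha^{\rm T}X|,|\beta_0^{\rm T}X|,|\beta_1^{\rm T}X|)\le\kappa\quad\text{almost surely}.$$
Among them, define three classes.

- In $\mathcal P^{\rm ps}$, $e(X)=F(\alpha^{\rm T}X)$.
- In $\mathcal P^{\rm out}$, $\mu_a(X)=G(\beta_a^{\rm T}X)$ for $a=0,1$, and $1/K\le e(X)\le1-1/K$.
- The doubly robust class is $\mathcal P^{\rm dr}=\mathcal P^{\rm ps}\cup\mathcal P^{\rm out}$.

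For $M\in\{{\rm ps,out,dr}\}$, put
$$\mathcal R_n^M=\sup_{\|\alpha\|,\|\beta_0\|,\|\beta_1\|\le1}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P^M}\mathbb E_P|\tilde\tau-\tau|,\qquad a^M=\sup\{a\ge0:\mathcal R_n^M=O(n^{-a})\}.$$
The infimum is over all estimators, randomized or not. With full data, AIPW makes all three risks $O(n^{-1/2})$ for every $F$ and $G$.

### 5.2 The best polynomial rate

Let $d(F)$ be the degree of $\operatorname{logit}F$ if this function is a polynomial on $[-\kappa,\kappa]$, with constants having degree zero. Let $d(F)=\infty$ otherwise. The order of an entire function $h$ is the infimum of all $s>0$ such that $|h(z)|\le C_s\exp(|z|^s)$ on $\mathbb C$. Let $\operatorname{ord}(G)$ be the order of the entire extension of $G$, or $\infty$ if there is no such extension.

**Theorem 2.** In the setting of Section 5.1, suppose that $p_n\ge3(1-\rho)^{-2}\log n$. Then, with $1/\infty=0$,
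$$a^{\rm ps}=\frac1{\max\{2,d(F)\}},\qquad a^{\rm out}=\frac1{\max\{2,\operatorname{ord}(G)\}},\qquad a^{\rm dr}=\min(a^{\rm ps},a^{\rm out}).$$

The reason for the first formula is as follows. Many missing confounders add Gaussian noise to the index. A polynomial rate then forces both $1/F$ and $1/(1-F)$ to be entire of finite order. The odds $(1-F)/F$ are consequently entire and have no zeros, so their logarithm is a polynomial.

**Corollary 1.** Let $F:\mathbb R\to(0,1)$ be continuous and strictly increasing. Under the conditions of Theorem 2, $\mathcal R_n^{\rm ps}=O(n^{-1/2})$ for every $\kappa$ if and only if $F(t)=\operatorname{expit}(b_0+b_1t)$ for some $b_0,b_1$. For any other such $F$, $a^{\rm ps}\le1/3$ for some $\kappa$. If $F$ is also real analytic, this holds for every $\kappa$.

**Corollary 2.** Under the conditions of Theorem 2, $F=G$ implies $a^{\rm dr}=0$.

Table 1 lists the common links. The default for a binary outcome, two logistic regressions, is not doubly robust at any polynomial rate. The same is true of a probit propensity score with a linear outcome model, the pair used with two confounders in the simulations of Guan and Yang (2019).

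**Table 1.** Best polynomial exponents, for nonconstant links with admissible range.

| Link | In the propensity score model | In the outcome model |
|---|---|---|
| Logit | $1/2$ | $0$ |
| Probit | $0$ | $1/2$ |
| Identity or log | $0$ | $1/2$ |
| Complementary log-log | $0$ | $0$ |

### 5.3 The rate for meromorphic links

Every $z\notin[-\kappa,\kappa]$ equals $\kappa(w+w^{-1})/2$ for a unique $w$ with $|w|>1$. Write $\omega(z)=|w|$.

If $F$ extends to a meromorphic function on $\mathbb C$, let $\omega^{\rm ps}$ be the smallest $\omega(z)$ with $F(z)\in\{0,1\}$. If $G$ does, let $\omega^{\rm out}$ be the smallest $\omega(z)$ over its poles. The minimum of an empty set is $\infty$. If both extend, let $\omega^{\rm dr}=\min(\omega^{\rm ps},\omega^{\rm out})$.

**Theorem 3.** Under the conditions of Theorem 2, if $\omega^M$ is defined and finite, then
$$\log\mathcal R_n^M=-\{\log\omega^M+o(1)\}\frac{\log n}{\log\log n}.$$

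For the logistic outcome model, $\omega^{\rm out}=\{\pi+(\pi^2+\kappa^2)^{1/2}\}/\kappa$. The probit and complementary log-log functions are entire, so Picard's theorem gives $\omega^{\rm ps}<\infty$ for both.

**Remark 1.** An MI estimator is a randomized function of the observed data. The lower bounds therefore hold for every imputation model, number of imputations and full sample estimator. The lower bounds for $\mathcal P^{\rm ps}$ hold even when the entire law of $(X,A)$ is known.

**Remark 2.** Smoothness of the outcome regression does not help. Let $F$ have $s$ continuous derivatives, for a fixed $s\ge1$. The conclusions for $\mathcal P^{\rm ps}$ in Theorems 2 and 3 are unchanged if each $\mu_a$ is required to be a function of $\alpha^{\rm T}X$ whose first $s$ derivatives are bounded by one.

**Remark 3.** The order $\log n$ in the dimension condition cannot be lowered. If $p=o(\log n)$, complete-case AIPW has risk $O\{(n\rho^p)^{-1/2}\}=n^{-1/2+o(1)}$ for all links.

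## 6. Conclusion

With many partially observed confounders, double robustness depends on the links. A logistic propensity score and a linear outcome model permit root-$n$ inference without complete cases, under the conditions of Theorem 1. For most other familiar pairs, one of the two models ceases to give any polynomial worst-case rate.

The results have limits. Theorem 1 needs a correct response model in a fixed order of the blocks, which MI under missingness at random does not need. It does not assert efficiency, and its variance bound grows quickly as response probabilities fall. The upper bounds for general links use known coefficients, and an exponent of $1/2$ in Theorem 2 guarantees only the rate $n^{-1/2+o(1)}$. The limit in Theorem 3 is approached slowly, because $\log\log n$ grows slowly. We have not studied finite-sample performance.

## Supplementary Material

### S1. Proof of Proposition 1

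Put $z_j=-\alpha_{[j]}^{\rm T}X_{[j]}$, $f_j=1+w_j(\gamma_j)(e^{z_j}-1)$ and $\delta_j=\|\gamma_j-\gamma_j^*\|$. Let $\delta_0=0$ and $\mathcal F_{-1}=\mathcal F_0$. For $j\ge1$, $V_j$ is $\mathcal F_{j-1}$-measurable. Assumption 2 therefore gives, for $\delta_j\le1$,
$$|w_j(\gamma_j)|\le C,\qquad|\mathbb E\{w_j(\gamma_j)\mid\mathcal F_{j-1}\}-1|\le C\delta_j.\tag{S.1}$$
At $\gamma^*$ we obtain $\mathbb E(f_j\mid\mathcal F_{j-1})=e^{z_j}$, which proves (i).

For (ii), suppose first that $|z_j|\le1$. On bounded subsets of $\mathbb C$, $|1+x|^k\le1+k\operatorname{Re}x+C|x|^2$. Also $|e^{z_j}-1-z_j|\le|z_j|^2$. By (S.1),
$$\mathbb E(|f_j|^k\mid\mathcal F_{j-1})\le1+k\operatorname{Re}z_j+C\delta_j|z_j|+C|z_j|^2.$$
If $|z_j|>1$, then $|f_j|^k\le C^ke^{k|z_j|}\le\exp(k\operatorname{Re}z_j+C'|z_j|)$. In both cases,
$$\mathbb E(|f_j|^k\mid\mathcal F_{j-1})\le\exp\{k\operatorname{Re}z_j+C\delta_j^2+C\min(|z_j|,|z_j|^2)\}.$$

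For real $x$, $\log\cosh x\ge\min(|x|,x^2)/3$. For $b\ge1$, $b\log\cosh x\le\log\cosh(bx)$. Hence, for some constant $b$,
$$\exp\{C\min(|z|,|z|^2)\}\le\cosh(b\operatorname{Re}z)\cosh(b\operatorname{Im}z).$$
These bounds depend only on $L$. Successive conditioning gives
$$\mathbb E(|W|^k\mid L)\le C\exp\Big(k\sum_j\operatorname{Re}z_j\Big)\prod_j\cosh(b\operatorname{Re}z_j)\cosh(b\operatorname{Im}z_j).$$
Write each hyperbolic cosine as an average over an independent random sign. The right side becomes $C$ times an average of terms $\exp(v^{\rm T}X)$, with $v$ real and $\|v\|\le(k+2b)\|\alpha\|$. Condition (2.1) completes the proof. ∎

### S2. Proof of Theorem 1

Fix an arm and drop the subscript $a$ from $\psi$ and the parameters.

**Lemma S1.** For each $b$ there is a constant $C$ with the following property. For all real $\theta$ with $\|\alpha\|,\|\beta\|,\|\lambda\|\le b$ and $\|\gamma-\gamma^*\|\le1/2$, and all unit vectors $v,v'$,
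$$\|\psi(\theta)\|_3+\|\partial_v\psi(\theta)\|_3+\|\partial_v\partial_{v'}\psi(\theta)\|_3\le C .$$
These derivatives commute with expectation.

*Proof.* Consider complex $\theta$ with $\|\alpha\|,\|\beta\|,\|\lambda\|\le b+1$ and $\|\gamma-\gamma^*\|\le1$. Proposition 1 bounds $\|W\|_{12}$, and hence $\|YW\|_3$. It also bounds the $L^3$ norm of
$$\beta^{\rm T}\nabla_\alpha W(\alpha,\gamma)=\frac1{2\pi \mathrm i}\oint_{|z|=1}W(\alpha+z\beta,\gamma)\,z^{-2}\,dz .$$

By (S.1), $\sum_j\lambda_j^{\rm T}g_j(\gamma_j)$ is the sum of two terms. One is a martingale with increments bounded by $C\|\lambda_j\|$. The other is bounded by $C\sum_j\|\lambda_j\|\delta_j\le C\|\lambda\|$. The Azuma–Hoeffding inequality, applied to real and imaginary parts, bounds the moments of the martingale.

Thus $\|\psi(\theta)\|_3\le C$ on this complex set. Since $\psi$ is entire in $\theta$, its directional derivatives are Cauchy integrals over circles of radius $1/4$. Minkowski's inequality and Fubini's theorem give the claims. ∎

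Let $Q(\theta)=\mathbb E\psi(\theta)$. On the convex set in Lemma S1, $\nabla^2Q$ has bounded operator norm. Summing over the $2p+2qJ$ coordinates also gives $\mathbb E\|\nabla\psi\|^2\le Cp$.

**Lemma S2.** Let $x^*$ lie in a centered ball. Suppose that, throughout this ball,
$$(x-x^*)^{\rm T}\mathbb E\Gamma(x)\ge c_0\|x-x^*\|^2-b\|x-x^*\|,\qquad\mathbb E\|\Gamma(x)\|^2\le v.$$
The projected recursion with steps $s_i$ and independent copies of $\Gamma$ satisfies
$$\mathbb E\|x^{(N)}-x^*\|^2\le b^2/c_0^2+4v/(c_0^2N).$$

*Proof.* Let $E_i=\mathbb E\|x^{(i)}-x^*\|^2$. Projection is nonexpansive, and $2bt\le c_0t^2+b^2/c_0$. Hence
$$E_i\le(1-c_0s_i)E_{i-1}+s_ib^2/c_0+s_i^2v.$$
It follows that $i(i+1)E_i\le(i-1)iE_{i-1}+(2ib^2+4v)/c_0^2$. Sum over $i$. ∎

*Population quantities.* Let $H(\alpha)=\mathbb E(I_ae^{-\alpha^{\rm T}X}XX^{\rm T})$. For $\|\alpha\|\le K$ and a unit vector $v$, the Cauchy–Schwarz inequality gives
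$$\eta^2\le v^{\rm T}H(\alpha)v\ \mathbb E\{(v^{\rm T}X)^2e^{\alpha^{\rm T}X}\}.$$
By (2.1) and Hölder's inequality, the last expectation and $\|\mathbb E(I_ae^{-\alpha^{\rm T}X}XY)\|$ are bounded. So there are constants $c_0$ and $K_1$, depending only on $K$ and $\eta$, such that
$$H(\alpha)\succeq c_0I\quad(\|\alpha\|\le K),\qquad\|\beta^*\|\le K_1.\tag{S.2}$$

Let $M_j=\mathbb E\{\partial g_j(\gamma_j^*)/\partial\gamma_j^{\rm T}\}$. By Assumption 3, its singular values are at least $\eta$. Let $d=(d_1,\ldots,d_J)=\nabla_\gamma Q(\alpha^*,\beta^*,\gamma^*,0)$, and put $\lambda_j^*=(M_j^{\rm T})^{-1}d_j$. Lemma S1 bounds $\|d\|$, and hence $\|\lambda^*\|$.

At $\theta^*=(\alpha^*,\beta^*,\gamma^*,\lambda^*)$,
$$\nabla Q(\theta^*)=0,\qquad Q(\theta^*)=\mathbb E\mu_a(X).\tag{S.3}$$
Indeed, the derivatives in $\alpha$ and $\beta$ vanish by (4.2) and (2.2). The derivative in $\lambda$ vanishes because $\mathbb Eg_j(\gamma_j^*)=0$. The derivative in $\gamma$ vanishes by the choice of $\lambda^*$. The value is given by (2.3).

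*The estimate of $\gamma$.* Put $r_n=(p/N)^{1/2}$. Let $\mathbb P_N$ denote averaging over $\mathcal D_1$, and let
$$S_j=\sup_{\|\gamma_j\|\le K}\|(\mathbb P_N-\mathbb E)g_j(\gamma_j)\|.$$
Expand $\exp(-\gamma_j^{\rm T}V_j)$ in its power series. The centered average of $R_jU_j\otimes V_j^{\otimes k}$ has $L^2$ norm at most $K^{k+1}N^{-1/2}$. Therefore $\|S_j\|_2\le K(1+e^{K^2})N^{-1/2}$.

Assumption 3 and the definition of $\hat\gamma_j$ give
$$\eta\|\hat\gamma_j-\gamma_j^*\|\le\|\mathbb P_Ng_j(\hat\gamma_j)\|+S_j\le\|\mathbb P_Ng_j(\gamma_j^*)\|+S_j\le2S_j.$$
Hence $\|\hat\gamma-\gamma^*\|=O_{\mathbb P}(r_n)$. From now on, condition on the earlier folds at each stage, and work on the event $\|\hat\gamma-\gamma^*\|\le1/2$.

*The estimates of $\alpha$ and $\beta$.* By (4.2), the map $\alpha\mapsto\nabla_\beta Q(\alpha,0,\gamma^*,0)$ vanishes at $\alpha^*$ and has Jacobian $H(\alpha)$. Replacing $\gamma^*$ by $\hat\gamma$ changes it by at most $C\|\hat\gamma-\gamma^*\|$. Lemma S2, with $v=Cp$, gives $\|\hat\alpha-\alpha^*\|=O_{\mathbb P}(r_n)$.

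Similarly, $\nabla_\alpha Q(\alpha^*,\beta,\gamma^*,0)=H(\alpha^*)(\beta-\beta^*)$. Replacing $(\alpha^*,\gamma^*)$ by $(\hat\alpha,\hat\gamma)$ changes this by $O_{\mathbb P}(r_n)$, uniformly over $\|\beta\|\le K_1$. Lemma S2 gives $\|\hat\beta-\beta^*\|=O_{\mathbb P}(r_n)$.

*The estimate of $\lambda$.* Step 4 solves $\hat M_j^{\rm T}\hat\lambda_j=\hat d_j$, where $\hat M_j$ and $\hat d_j$ are averages over $\mathcal D_4$ at the estimated parameters. Lemma S1 gives $\|\hat d-d\|=O_{\mathbb P}(r_n)$. The derivative of $g_j$ is bounded and Lipschitz, so $\sum_j\|\hat M_j-M_j\|^2=O_{\mathbb P}(r_n^2)$.

With probability tending to one, all the $\hat M_j$ therefore have singular values at least $\eta/2$. The identity
$$\hat M_j^{\rm T}(\hat\lambda_j-\lambda_j^*)=\hat d_j-d_j-(\hat M_j-M_j)^{\rm T}\lambda_j^*$$
then yields $\|\hat\lambda-\lambda^*\|=O_{\mathbb P}(r_n)$.

*The expansion.* We have shown that $\|\hat\theta-\theta^*\|=O_{\mathbb P}(r_n)$. Conditionally on the first four folds, Lemma S1 and (S.3) give
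$$\|\psi(\hat\theta)-\psi(\theta^*)\|_3=O_{\mathbb P}(r_n),\qquad Q(\hat\theta)-Q(\theta^*)=O_{\mathbb P}(r_n^2).$$
Put $\xi_i=\psi_1(\theta_1^*;O_i)-\psi_0(\theta_0^*;O_i)-\tau$. Chebyshev's inequality gives
$$\hat\tau-\tau=n_5^{-1}\sum_{\mathcal D_5}\xi_i+O_{\mathbb P}(r_nn_5^{-1/2}+r_n^2).$$
The stated expansion follows, because $n_5/n\to1$ and $n^{1/2}r_n^2\le(p/n^{1/2})^{1/2}\to0$.

Lemma S1 bounds $\mathbb E|\xi_i|^3$. By (4.2), $\mathbb E(\xi_i\mid L)$ is affine in $Y$ given $(A,X)$, with slope at least one in absolute value. Hence $\sigma_n^2\ge\mathbb E\{\mathbb V(Y\mid A,X)\}\ge\eta$. Lyapunov's theorem gives asymptotic normality.

The same bounds give
$$n_5^{-1}\sum_{\mathcal D_5}(\hat\zeta_i-\hat\tau)^2-\sigma_n^2=o_{\mathbb P}(1),\qquad n_5^{-1}\sum_{\mathcal D_5}|\hat\zeta_i-\hat\tau|^3=O_{\mathbb P}(1).$$
The Berry–Esseen inequality, applied conditionally on the data, shows that the law of $n^{1/2}T^*$ approaches $\mathcal N(0,\sigma_n^2)$ in Kolmogorov distance, in probability. ∎

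### S3. A lower bound for general links

In Sections S3–S5, constants may depend on $K,\kappa,\rho,F,G$. Put $\ell_n=\log n/\log\log n$.

Let $\mathsf U_k$ be the Chebyshev polynomial of the second kind. For continuous $h$ on $[-\kappa,\kappa]$, its coefficients in the system $\mathsf U_k(t/\kappa)$ are
$$b_k(h)=\frac2\pi\int_0^\pi h(\kappa\cos x)\sin x\,\sin\{(k+1)x\}\,dx.$$
Let $m_k(t)=\sin\{(k+1)\arccos(t/\kappa)\}$ on $[-\kappa,\kappa]$, and $m_k=0$ elsewhere. Then $|m_k|\le1$ and
$$\int m_kh\,dt=\tfrac12\pi\kappa\,b_k(h).$$
In particular, $m_k$ is orthogonal to all polynomials of degree less than $k$.

Let $\mathbb E_0$ refer to $X\sim\mathcal N(0,I_p)$, with response indicators as in Section 5.1. Let $X_R$ be the observed coordinates, $T=p^{-1/2}\sum_jX_j$, and $\phi$ the standard normal density. Define
$$\Delta=\mathbb E_0\{m_k(T)/\phi(T)\mid R,X_R\},\qquad\Omega=\mathbb P_0(|T|\le\kappa\mid R,X_R).$$
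Then $|\Delta|\le\Omega/\phi(\kappa)$. With the convention $0/0=0$, it follows that $\Delta^2/\Omega\le C$.

**Lemma S3.** For $k\ge1$,
$$\mathbb E_0(\Delta^2/\Omega)\le(C/k)^k+C\exp\{-p(1-\rho)^2/2\}.$$

*Proof.* Let $v=p^{-1}\sum_jR_j$. By Hoeffding's inequality, the event $v>(1+\rho)/2$ has probability at most $\exp\{-p(1-\rho)^2/2\}$. This accounts for the second term.

Fix $R$ outside this event. Put $b=2/(1-\rho)$ and $u=p^{-1/2}\sum_jR_jX_j$. Then $u\sim\mathcal N(0,v)$, and $T$ given $X_R$ is $\mathcal N(u,1-v)$. The ratio of this conditional density to $\phi$ is the entire function
$$f(t)=f(0)\exp\Big\{\frac{ut-vt^2/2}{1-v}\Big\},\qquad 0<f(0)\le b^{1/2}.$$
Thus $\Delta=\int m_kf$. Pairing $t$ with $-t$ shows that $\Omega=\int_{-\kappa}^\kappa\phi f\ge cf(0)$.

In $\int m_kf$ we may subtract from $f$ its Taylor polynomial of degree $k-1$. Cauchy's estimate on the circle of radius $x=2\kappa k^{1/2}$ gives
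$$|\Delta|\le4\kappa(\kappa/x)^kf(0)\exp(b|u|x+bx^2).$$
Hence $\Delta^2/\Omega\le C(4k)^{-k}\exp(2b|u|x+2bx^2)$. The expectation of the exponential is at most $2\exp\{(2b^2+2b)x^2\}\le C^k$. ∎

**Lemma S4.** Suppose that $p_n\ge3(1-\rho)^{-2}\log n$. Then $\mathcal R_n^{\rm ps}$ and $\mathcal R_n^{\rm out}$ are at least $cn^{-1/2}$. For each $\epsilon>0$, all large $n$ and all $k\ge(1+\epsilon)\ell_n$,
$$\mathcal R_n^{\rm ps}\ge c\max\big[|b_k(1/F)|,\,|b_k\{1/(1-F)\}|\big],\qquad\mathcal R_n^{\rm out}\ge c\,|b_k(G)|.$$

*Proof.* We use Le Cam's two-point bound. If two observed data laws have $\chi^2$ divergence at most $1/(2n)$, their $n$-fold products have total variation distance below $1/2$. Every estimator then has risk at least a quarter of the difference in $\tau$ under one of them.

Let $\nu$ be $\mathcal N(0,I_p)$ conditioned on $|T|\le\kappa$, and let $\pi_\kappa=\mathbb P_0(|T|\le\kappa)$. Symmetric truncation does not increase $\mathbb E\cosh(xT)$, and the component of $X$ orthogonal to $1_p$ remains independent and Gaussian. So $\mathbb E_\nu\exp(u^{\rm T}X)\le\exp(\|u\|^2/2)$. Fix an amplitude $\delta\in(0,1]$.

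*Propensity score model.* Take $\alpha=p^{-1/2}1_p$ and $\beta_0=\beta_1=0$. Under both laws, $X\sim\nu$, $e(X)=F(T)$, $Y\in\{-1,1\}$ and $\mu_0=0$. Under the first law $\mu_1=0$. Under the second,
$$\mu_1(X)=\frac{\delta c_1m_k(T)}{F(T)\phi(T)},\qquad c_1=\phi(\kappa)\min F.$$
The values of $\tau$ differ by a fixed multiple of $\delta b_k(1/F)$.

The two laws agree on $\{A=0\}$. Relative to the $\mathbb P_0$-law of $(R,X_R)$, the observed density at $A=1$, $Y=y$ is
$$\frac{\mathbb E_0\{1(|T|\le\kappa)F(T)\mid R,X_R\}+y\delta c_1\Delta}{2\pi_\kappa}$$
under the second law. The first law omits the term in $\Delta$. Hence $\chi^2\le C\delta^2\,\mathbb E_0(\Delta^2/\Omega)$. Exchanging the arms gives the corresponding pair for $1/(1-F)$.

*Outcome model.* Take $\beta_1=p^{-1/2}1_p$, $\alpha=\beta_0=0$ and $k\ge1$. Let $Y\in\{-K,K\}$, with $\mu_1=G(T)$ and $\mu_0=G(0)$. Under the first law, $A$ is a fair coin independent of $X\sim\nu$. Under the second, multiply the density of $X$ among controls by
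$$1+\delta c_2m_k(T)/\phi(T),\qquad c_2=\phi(\kappa)/2.$$
This is a probability density because $\int m_k=0$. It satisfies (2.1), and $e(X)\in[2/5,2/3]$.

The values of $\tau$ differ by a fixed multiple of $\delta b_k(G)$. The laws agree on $\{A=1\}$, and $Y$ is independent of $X$ among controls. Hence
$$\chi^2=\delta^2c_2^2\,\mathbb E_0(\Delta^2/\Omega)/(2\pi_\kappa).$$

For $\delta=1$ and $k\ge(1+\epsilon)\ell_n$, Lemma S3 gives $\chi^2=o(1/n)$ uniformly in $k$. This proves the displayed bounds. For the $n^{-1/2}$ bounds, take $\delta=cn^{-1/2}$ and a fixed $k$ with a nonzero coefficient. Such a $k$ exists because $b_0(1/F)>0$ and $G$ is nonconstant. ∎

### S4. An upper bound for general links

Put $h_1=1/F$, $h_0=1/(1-F)$, $T=\alpha^{\rm T}X$ and $S_a=\beta_a^{\rm T}X$. On $\mathcal P^{\rm dr}$, the full data score
$$\sum_{a=0}^1(2a-1)\{I_aYh_a(T)+G(S_a)-I_ah_a(T)G(S_a)\}\tag{S.4}$$
has mean $\tau$. For $\mathcal P^{\rm ps}$ we replace $G$ by zero, and for $\mathcal P^{\rm out}$ we replace $h_a$ by zero.

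Every term is a bounded function of $(A,Y)$ times a product $h(T)g(S_a)$, where either factor may be the constant one. Let $\varepsilon_j$ be the maximum of $\sum_{k+l=j}|b_k(h)b_l(g)|$ over the pairs $(h,g)$ that occur for the class $M$.

**Lemma S5.** For every integer $D\ge1$, with $0^0=1$,
$$\mathcal R_n^M\le C\sum_{j>D}(j+1)^2\varepsilon_j+n^{-1/2}\sum_{j\le D}C^{j+1}j^{j/2}\varepsilon_j .$$

*Proof.* Assume that the first sum is finite. Expand each product in the functions $\mathsf U_k(T/\kappa)\mathsf U_l(S_a/\kappa)$, and keep the terms with $k+l\le D$. Since $|\mathsf U_k|\le k+1$ on $[-1,1]$, the first sum bounds the truncation error.

In the retained polynomial, replace each monomial $T^kS_a^l$ by
$$\Lambda_{kl}=(-1)^{k+l}\,\partial_z^k\partial_{z'}^l\,W(z\alpha+z'\beta_a,\gamma^*)\big|_{z=z'=0}.$$
Proposition 1 applies with $V_j=1$ and $\gamma_j^*=\operatorname{logit}\rho$, after enlarging $K$ if necessary. Part (i) gives $\mathbb E(\Lambda_{kl}\mid L)=T^kS_a^l$. For $j=k+l\ge1$, part (ii) and Cauchy's formula on circles of radius $j^{1/2}$ give
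$$\|\Lambda_{kl}\|_2\le k!\,l!\,j^{-j/2}Ce^{Cj}\le C^{j+1}j^{j/2}.$$

By the Chebyshev recurrence, the absolute values of the monomial coefficients of $\mathsf U_k(t/\kappa)$ sum to at most $C^k$. Average the corrected score over the sample. Its standard deviation is bounded by the second term. ∎

We also need a standard coefficient bound. Suppose that $h$ is analytic on and inside the ellipse $\omega(z)=x>1$, and bounded there by $B$. On the annulus $1/x\le|w|\le x$,
$$f_h(w):=h\{\kappa(w+w^{-1})/2\}(w-w^{-1})=\sum_{k\ge0}b_k(h)(w^{k+1}-w^{-k-1}).\tag{S.5}$$
Cauchy's estimate therefore gives
$$|b_k(h)|\le2Bx^{-k}.\tag{S.6}$$

### S5. Proofs of the results in Section 5

**Proof of Theorem 2.** Lemma S4 gives $a^{\rm ps},a^{\rm out}\le1/2$.

Suppose that $\mathcal R_n^{\rm ps}=O(n^{-a})$ with $a>0$. Fix $\epsilon>0$. For large $k$, take $n=\lfloor\exp\{k\log k/(1+2\epsilon)\}\rfloor$. Then $k\ge(1+\epsilon)\ell_n$, and Lemma S4 yields
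$$|b_k(h)|\le Ck^{-ak/(1+2\epsilon)},\qquad h\in\{h_0,h_1\}.$$
We have $|\mathsf U_k(z)|\le(k+1)(2|z|+1)^k$, and the series $\sum_kk^{-a'k}z^k$ has order $1/a'$. Therefore $\sum_kb_k(h)\mathsf U_k(z/\kappa)$ is entire of order at most $(1+2\epsilon)/a$. It equals $h$ on $[-\kappa,\kappa]$, because the two continuous functions have the same coefficients. As $\epsilon$ is arbitrary, $h_0$ and $h_1$ have entire extensions of order at most $1/a$.

The identity $(h_1-1)(h_0-1)=1$ holds on the interval, and hence on $\mathbb C$. So $h_1-1$ has no zeros. By Hadamard's factorization theorem, a zero-free entire function of order at most $1/a$ is the exponential of a polynomial of degree at most $1/a$. Since $h_1-1=\exp(-\operatorname{logit}F)$ on the interval, $d(F)\le1/a$.

The same coefficient argument shows that $\mathcal R_n^{\rm out}=O(n^{-a})$ implies $\operatorname{ord}(G)\le1/a$. Also $\mathcal R_n^{\rm dr}\ge\max(\mathcal R_n^{\rm ps},\mathcal R_n^{\rm out})$. Thus none of the three exponents exceeds its stated value.

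Conversely, suppose that the stated value is $1/d$ with $d<\infty$, and take $d'>d\ge2$. All the functions in (S.4) for that class are entire of order less than $d'$. Taking $x=k^{1/d'}$ in (S.6) gives $|b_k|\le C^{k+1}k^{-k/d'}$. Since $k^kl^l\ge\{(k+l)/2\}^{k+l}$, it follows that $\varepsilon_j\le C^{j+1}j^{-j/d'}$.

Use Lemma S5 with $D=\lfloor\ell_n\rfloor$. Then $D^D=n^{1+o(1)}$ and $C^D=n^{o(1)}$, so both terms are at most $n^{-1/d'+o(1)}$. Let $d'\downarrow d$. ∎

**Proof of Corollary 1.** If $F(t)=\operatorname{expit}(b_0+b_1t)$, estimate $1/F(T)$ by $1+e^{-b_0}W(b_1\alpha,\gamma^*)$. Estimate $1/\{1-F(T)\}$ by $1+e^{b_0}W(-b_1\alpha,\gamma^*)$. By Proposition 1, the resulting weighting estimator is unbiased with variance $O(1/n)$.

Conversely, suppose that $a^{\rm ps}>1/3$ for every $\kappa$. By Theorem 2, $\operatorname{logit}F$ is a polynomial of degree at most two on every interval $[-\kappa,\kappa]$, and hence on $\mathbb R$. Being increasing, it is affine. For real analytic $F$, a single interval suffices. ∎

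**Proof of Corollary 2.** If $a^{\rm ps}>0$, then $G=F=1/(1+e^{-P})$ for a nonconstant polynomial $P$. This function has a pole wherever $P(z)=\mathrm i\pi$. It therefore has no entire extension, and $a^{\rm out}=0$. ∎

The same observation shows that $d(F)=\infty$ for every nonconstant entire $F$. Table 1 follows, since the probit, identity, log and complementary log-log functions are entire of orders $2$, $0$, $1$ and $\infty$.

**Proof of Theorem 3.** Write $\omega=\omega^M$. For $1<x<\omega$, (S.6) gives $\varepsilon_j\le C(j+1)x^{-j}$. Lemma S5 with $D=\lfloor(1-\epsilon)\ell_n\rfloor$ yields
$$\mathcal R_n^M\le x^{-(1-\epsilon+o(1))\ell_n}+n^{-\epsilon/2+o(1)}.$$
The second term is negligible. Letting $\epsilon\downarrow0$ and $x\uparrow\omega$ proves the upper bound.

For the lower bound, choose $h\in\{h_0,h_1,G\}$, among the functions that occur for the class, whose nearest pole satisfies $\omega(z)=\omega$. By (S.5),
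$$\sum_kb_k(h)w^{k+1}=f_h(w)+\sum_kb_k(h)w^{-k-1}.$$
The last series is analytic on $|w|>1$. So the left side continues meromorphically, and its nearest poles lie on $|w|=\omega$.

Subtracting the finitely many principal parts at these poles gives
$$b_k(h)=y_k+O(x^{-k})\quad\text{for some }x>\omega.$$
Here $(y_k)$ is a nonzero linear recurrence sequence, of some order $d$, whose characteristic roots all have modulus $1/\omega$. The inverse of its companion matrix has spectral radius $\omega$, so the $D$th power of that inverse has norm $\omega^{D+o(D)}$. Consequently,
$$\max_{D\le k<D+d}|b_k(h)|\ge\omega^{-D-o(D)}.$$
Apply Lemma S4 with $D=\lceil(1+\epsilon)\ell_n\rceil$, and let $\epsilon\downarrow0$. ∎

**Proof of Remark 2.** The upper bounds pass to subclasses, and constant outcome regressions give the lower bound $cn^{-1/2}$.

Lemma S3 used only that $m_k$ is supported on $[-\kappa,\kappa]$, is bounded by one, and is orthogonal to polynomials of degree less than $k$. These properties also hold for
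$$\tilde m_k(t)=(k+2s+1)^{-2s-1}(1-t^2/\kappa^2)^s\,m_{k+2s}(t).$$
We have $m_j(t)=(1-t^2/\kappa^2)^{1/2}\mathsf U_j(t/\kappa)$. Markov's polynomial inequality gives $|\mathsf U_j^{(i)}|\le j^{2i}(j+1)$ on $[-1,1]$. So the first $s$ derivatives of $\tilde m_k$ are bounded uniformly in $k$. With a small fixed $\delta$, the alternatives in Lemma S4 lie in the smooth subclass.

The lower bound becomes $ck^{-2s-1}|b_{k+2s}(\tilde h)|$, where $\tilde h=(1-t^2/\kappa^2)^sh$. The polynomial factor in $k$ affects neither of the proofs above. If $\tilde h$ is entire, then so is $h$, with the same order, because $h$ is bounded near $\pm\kappa$ on the interval. If $h$ is meromorphic, then $\tilde h$ has the same poles. ∎
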